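# When the Amplitude-Dependent Bode Diagram Determines a Lur'e System

Claude

*Autonomous unpublished manuscript*

**Abstract.** The amplitude-dependent Bode diagram of Krebbekx, Tóth, Das and Chaffey records the worst-case gain of a Lur'e system against input frequency and harmonic energy. It has no phase plot. We ask whether the exact diagram nevertheless determines the system, when the nonlinearity is odd and the linearized closed loop $H$ is stable, rational and strictly proper. For smooth nonlinearities with a leading nonlinear term $\kappa x^p$, we prove a dichotomy. Suppose that $\kappa\,\mathrm{Re}\,H(j\omega)<0$ at one frequency where $|H|$ exceeds its values at all higher odd harmonics. Then the diagram determines $H$, including its right half-plane zeros, and the nonlinear term near the origin, up to a common sign. In the analytic case, this determines the whole closed loop up to sign. Otherwise, the diagram coincides at low energy with that of $H$, at all but countably many frequencies. Among hardening and softening nonlinearities, which include dead zones and saturations, we prove global uniqueness up to sign under a condition on the high-frequency behavior of $H$. Examples show that both the nonlinearity and a right half-plane zero can be invisible when these conditions fail.

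## I. Introduction

The magnitude plot of a stable *Linear Time-Invariant* (LTI) system determines its transfer function only up to an all-pass factor. Bode's gain–phase relation [1] resolves this ambiguity for minimum-phase systems, and all others require a phase plot. For *Nonlinear* (NL) systems, frequency responses have been defined through the describing function [2], through convergent dynamics [3], and through the invariance principle [4]. The last approach supplements the gain with a phase and a measure of distortion.

A different line of work plots the worst-case gain over all inputs of a given period [5]. In [6], the inputs of a Lur'e system are also restricted in *harmonic energy*. This defines a surface $\gamma_{\omega,U}$, the amplitude-dependent Bode diagram, which is then bounded using *Scaled Relative Graphs* (SRGs). Amplitude-independent gains of multivariable systems are bounded in [7], where it is pointed out that they carry no notion of phase. All of these works lead from the system to the diagram.

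In this paper, we ask the converse question: *does the surface $\gamma_{\omega,U}$ determine the system?* The describing function suggests that it might. It predicts that the reciprocal gain is the distance from $1/G(j\omega)$ to a point that moves along the real axis with the amplitude, and such distances contain phase information. However, the moving point is unknown, and the prediction is approximate. Moreover, $\gamma_{\omega,U}$ is a supremum over all waveforms and all energies up to $U$. A frequency can be masked by its harmonics, and an amplitude by smaller amplitudes.

We give two uniqueness results. The first uses low energies and smooth nonlinearities with a nonzero Taylor coefficient of order at least three. A sign condition decides whether this part of the diagram determines the system near the origin, up to sign, or contains only the LTI magnitude (Theorem 1). If the linearization has decreasing magnitude, the second alternative requires it to be passive up to sign. The second result uses high frequencies. Under a condition on the asymptote of $1/G(j\omega)$, it gives global uniqueness among Lipschitz nonlinearities for which $\phi(x)/x$ is monotone on $x>0$ (Theorem 2). Both results concern the exact gain defined in [6], rather than its SRG upper bound.

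The closest earlier uniqueness theorem is due to Boyd and Chua [8]. They show that two systems with one static nonlinearity and the same input–output operator differ only by scaling, delay and loop transformations. Their interconnections are more general than ours, but their data is the entire operator. Here, the data is one number for each frequency and energy, and neither the maximizing input nor its response is observed. Varying the excitation level is also used to detect NL feedback from complex frequency response measurements [9]. Our gain estimates follow the idea of rigorous describing function analysis [10], applied to the worst case over all admissible inputs.

Section II fixes the setting, and Section III relates the worst-case gain to the describing function. Sections IV and V prove the two uniqueness results. Section VI gives examples and counterexamples, and Section VII concludes.

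## II. Preliminaries

Harmonic indices $k,l$ range over the positive odd integers. The letters $c,C$ denote positive constants that may change from line to line.

### A. Signals

For a signal of frequency $\omega$, we use $\theta=\omega t$ as the time variable. Let $X$ be the space of real, locally square-integrable functions with $f(\theta+\pi)=-f(\theta)$. We write
$$\langle f,g\rangle=\frac1\pi\int_0^{2\pi}fg\,d\theta,\qquad f=\sum_k \mathrm{Re}(\hat f_ke^{jk\theta}),\qquad \|f\|^2=\sum_k|\hat f_k|^2 .$$
The Sobolev space $X^n\subset X$ has norm $\|f^{(n)}\|$, and bounded subsets of $X^1$ are relatively compact in $X$. The harmonic energy of [6] equals $\pi\|u\|\|u'\|$ in these units.

Every $f\in X^1$ vanishes at some $\theta_0$ and at $\theta_0+\pi$. Integrating $(f^2)'$ from both zeros gives
$$\|f\|_\infty^2\le \tfrac{\pi}{2}\|f\|\|f'\|. \tag{1}$$

### B. Systems

Consider the Lur'e system $y=G(u-\phi(y))$. With $H=G/(1+\phi'(0)G)$ and $\psi(x)=\phi(x)-\phi'(0)x$, it reads
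$$y=H(u-\psi(y)). \tag{2}$$
Moving a constant gain between $G$ and $\phi$ changes neither the closed loop nor the pair $(H,\psi)$. We therefore identify the system with this pair. At frequency $\omega$, the operator $H$ multiplies $\hat f_k$ by $H(jk\omega)$. All systems in this paper satisfy the following condition.

**Condition 1.** The transfer function $H\neq0$ is real rational, stable and strictly proper. The function $\psi$ is odd and Lipschitz, with $\psi'(0)=0$. For every $\omega>0$ and $u\in X^1$, equation (2) has exactly one solution $y\in X$.

Existence and uniqueness of this steady state follow from the SRG condition of [6, Thm. 1], or from $\|H\|_\infty\mathrm{Lip}(\psi)<1$. The operator $H$ maps $X^n$ boundedly into $X^{n+1}$, and its norm on $X$ is
$$h=\max_k|H(jk\omega)|.$$

**Definition 1.** The harmonic $k$ is *dominant* at $\omega$ if $q:=\max_{l\ne k}|H(jl\omega)|/h<1$. The frequency $\omega$ is *visible* if $k=1$ is dominant.

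Since $|H(j\omega)|^2$ is rational and tends to zero, all but countably many frequencies have a dominant harmonic. If $k$ is dominant at $\omega$, then $k\omega$ is visible. The visible frequencies form an open set containing all large $\omega$.

### C. The Amplitude-Dependent Bode Diagram

Write $U=\pi\alpha^2$, so that $\alpha\cos\theta$ has harmonic energy $U$. An input $0\ne u\in X^1$ is *admissible* if $\|u\|\|u'\|\le\alpha^2$, which implies $\|u\|\le\alpha$. The diagram of [6] is
$$\gamma(\omega,\alpha):=\gamma_{\omega,U}=\sup_{u\text{ admissible}}\frac{\|y\|}{\|u\|}. \tag{3}$$
Replacing $(H,\psi)$ by $(-H,-\psi)$ changes $y$ into $-y$. Hence, the diagram can determine the pair at best up to sign.

## III. Worst-Case Gain and Describing Functions

In this section, we develop the estimates on which the uniqueness results rest. Throughout, $v=Hu$ denotes the linear response.

### A. Approximating the Worst-Case Gain

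**Lemma 1.** *Let $u\in X^1$, and let $\psi$ have Lipschitz constant $\epsilon/h$ on the interval $|x|\le2\sqrt{\|v\|\|v'\|}$, where $\epsilon\le1/3$. Then $y$ takes values in this interval, $\|y-v\|\le\frac32\epsilon\|v\|$, and*
$$\big|\,\|y\|^2-\|v\|^2+2\langle v,H\psi(v)\rangle\big|\le6\epsilon^2\|v\|^2. \tag{4}$$

*Proof.* Continue $\psi$ by constants outside the interval. Then (2) is a contraction on $X$. Its solution lies in $X^1$ and satisfies $\|y\|\le\frac32\|v\|$ and $\|y'\|\le\frac32\|v'\|$. Since $\frac32\sqrt{\pi/2}<2$, this solution stays in the interval by (1), so it is the steady state of the original system.

Next, $\|y-v\|=\|H\psi(y)\|\le\frac32\epsilon\|v\|$. Expanding $\|v-H\psi(y)\|^2$ and replacing $\psi(y)$ by $\psi(v)$ in the cross term gives (4), with constant $3+\frac94\le6$. ∎

The lemma applies to all admissible inputs with small $\alpha$ if $\psi$ is $C^1$ near zero, or if $h\,\mathrm{Lip}(\psi)\le1/3$. In either case, $\psi'(0)=0$ gives $\|\psi(y)\|=o(\|y\|)$ as $\alpha\to0$, and so
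$$\lim_{\alpha\to0}\gamma(\omega,\alpha)=h. \tag{5}$$
In particular, this limit is $|H(j\omega)|$ for all large $\omega$. By rationality, the diagram always determines $|H|$.

The describing function of $\psi$ is $N(B)=\langle\psi(B\cos\theta),\cos\theta\rangle/B$, with $N(0)=0$. When $k$ is dominant, let $f_\parallel$ denote the $k$-th harmonic of a signal $f$, and let $f_\perp=f-f_\parallel$. We put
$$\Phi(B)=-N(B)\,\mathrm{Re}\,H(jk\omega).$$
With an input $u$ we associate the numbers
$$d=\frac{\|u_\perp\|}{\|u\|},\qquad B=\|v_\parallel\|=h\|u\|\sqrt{1-d^2}.$$

**Proposition 1.** *Let $k$ be dominant at $\omega$, and let $\psi$ have Lipschitz constant $\epsilon/h$ on $[-2h\alpha,2h\alpha]$, where $\epsilon\le1/3$. Then*
$$\Big|\frac{\gamma(\omega,\alpha)^2}{h^2}-1-2\max_{0\le B\le h\alpha/\sqrt k}\Phi(B)\Big|\le\frac{6\epsilon^2}{1-q^2}. \tag{6}$$

*Proof.* For admissible $u$, we have $k|\hat u_k|^2\le\alpha^2$, so $B\le h\alpha/\sqrt k$. The $k$-th harmonic of $\psi(v_\parallel)$ is $N(B)v_\parallel$. Therefore $\langle v_\parallel,H\psi(v_\parallel)\rangle=-\Phi(B)B^2$. This number differs from $\langle v,H\psi(v)\rangle$ by at most $2\epsilon\|v\|\|v_\perp\|$, and $\|v_\perp\|\le qdh\|u\|$. Now (4) gives
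$$\frac{\|y\|^2}{h^2\|u\|^2}\le1-(1-q^2)d^2+2(1-d^2)\Phi(B)+4\epsilon qd+6\epsilon^2. \tag{7}$$
Since $\max\Phi\ge0$ and $4\epsilon qd-(1-q^2)d^2\le4q^2\epsilon^2/(1-q^2)$, the upper bound follows. For $u=(B/h)\cos k\theta$, the left side of (7) is at least $1+2\Phi(B)-6\epsilon^2$ by (4). This gives the lower bound. ∎

At a visible frequency, call an admissible input *competitive* if its ratio $\|y\|/\|u\|$ is at least that of $\alpha\cos\theta$. Under the assumptions of Proposition 1, the two estimates in its proof show that every competitive input satisfies
$$\tfrac12(1-q^2)d^2+2\Phi(h\alpha)-2(1-d^2)\Phi(B)\le\frac{12\epsilon^2}{1-q^2}. \tag{8}$$

### B. Harmonics of a Static Nonlinearity

It is classical that an odd nonlinearity is determined by its describing function, and that its harmonics are related to one another [2], [11]. We need a version that tolerates an error involving the higher harmonics.

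**Lemma 2.** *Let $\delta$ be odd and continuous on $[-\bar A,\bar A]$, with harmonics $g_k(A)=\langle\delta(A\cos\theta),\cos k\theta\rangle$. If*
$$|g_1(A)|\le\sum_k\frac{|g_k(A)|}{2k^2}\qquad\text{for all }0<A\le\bar A, \tag{9}$$
*then $\delta=0$ on $[-\bar A,\bar A]$.*

*Proof.* For $\delta\in C^1$, differentiation and integration by parts give
$$Ag_k'-kg_k=\frac A\pi\int_0^{2\pi}\delta'(A\cos\theta)\cos(k+1)\theta\,d\theta=Ag_{k+2}'+(k+2)g_{k+2}.$$
Hence $D=A(g_k-g_{k+2})$ satisfies $D'=(k+1)(g_k+g_{k+2})$. Integrating $(D^2)'$ yields
$$\int_0^{\bar A}(g_k^2-g_{k+2}^2)\,A\,dA=\frac{D(\bar A)^2}{2(k+1)}\ge0 .$$
This extends to continuous $\delta$ by uniform approximation. Thus no $g_k$ has a larger norm than $g_1$ in $L_2(A\,dA)$. Taking this norm in (9) and using $\sum_k1/(2k^2)=\pi^2/16<1$, we find $g_1=0$. Then all $g_k$ vanish, and so does $\delta$. ∎

### C. An Energy Identity

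Let $Z=1/H$, and suppose that no $H(jk\omega)$ vanishes. For real $\rho,\sigma$, put
$$D_k=|Z(jk\omega)|^2-h^{-2}\ge0,\qquad W_k=Z(jk\omega)-\rho-jk\sigma .$$
Let $\hat\psi_k$ be the Fourier coefficients of $\psi(y)$. Expanding $u=Zy+\psi(y)$ and using Popov's identity $\langle y',\psi(y)\rangle=0$ [12], we obtain
$$\|u\|^2-\frac{\|y\|^2}{h^2}=2\rho\langle y,\psi(y)\rangle+\|\psi(y)\|^2+\sum_k\Big[D_k|\hat y_k|^2+2\,\mathrm{Re}\big(W_k\hat y_k\overline{\hat\psi_k}\big)\Big]. \tag{10}$$

## IV. Recovery at Low Energy

In this section, all nonlinearities are $C^\infty$ near zero. We say that $\psi$ has *finite order* if $\psi(x)=\kappa x^p+O(x^{p+2})$ for some $\kappa\ne0$ and odd $p\ge3$. Every nonzero analytic $\psi$ has finite order.

### A. Shape of the Diagram

**Proposition 2.** *Let $\psi$ have finite order, let $k$ be dominant at $\omega$, and put $c_p=\langle\cos^p\theta,\cos\theta\rangle>0$.*

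1) *If $\kappa\,\mathrm{Re}\,H(jk\omega)<0$, then, as $\alpha\to0$,*
$$\frac{\gamma(\omega,\alpha)}{h}=1-c_p\kappa\,\mathrm{Re}\,H(jk\omega)\Big(\frac{h\alpha}{\sqrt k}\Big)^{p-1}+O(\alpha^{p+1}). \tag{11}$$

2) *If $\kappa\,\mathrm{Re}\,H(jk\omega)>0$, then $\gamma(\omega,\alpha)=h$ for all sufficiently small $\alpha$.*

*Proof.* We have $N(B)=c_p\kappa B^{p-1}+O(B^{p+1})$ and $\epsilon=O(\alpha^{p-1})$. Since $2p-2\ge p+1$, part 1) follows from (6).

For part 2), put $\lambda=\|u\|^{p-1}$. Since $\|v'\|\le C\|u\|$, Lemma 1, and hence (7), holds with $\epsilon=C\lambda$. Also $\Phi(B)\le-cB^{p-1}$ for small $B$. The right side of (7) is therefore at most
$$1-\tfrac12(1-q^2)d^2-c(1-d^2)^{(p+1)/2}\lambda+C\lambda^2 .$$
For small $\lambda$, this is less than one both when $d\le1/2$ and when $d>1/2$. Thus $\gamma\le h$. Equality follows from (5), since $\gamma$ is nondecreasing in $\alpha$. ∎

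### B. Worst-Case Inputs

Expansions such as (11) cannot distinguish nonlinearities with the same Taylor series. To do so, we study the inputs that attain (3).

**Lemma 3.** *Let $\psi$ have finite order, and let $\omega$ be visible with $\kappa\,\mathrm{Re}\,H(j\omega)<0$. For small $\alpha$, there is exactly one maximizer $u_\alpha$ in (3) with $\hat u_1>0$. It is continuous in $\alpha$ with values in $X$, and $u_\alpha/\alpha\to\cos\theta$ in every $X^n$ as $\alpha\to0$.*

*Proof.* First, we rescale. Let $\chi$ be an even, smooth, compactly supported function equal to one on $[-2h,2h]$. Put $\eta=\alpha^{p-1}$ and $f_\alpha(x)=\chi(x)\alpha^{-p}\psi(\alpha x)$. Then $f_\alpha\to f_0=\kappa\chi x^p$ with all derivatives. By Lemma 1, the response to an admissible input $u=\alpha w$ is $y=\alpha Y$, where
$$Y=H(w-\eta f_\alpha(Y)). \tag{12}$$
Composition with $f_\alpha$ is a smooth map $X^1\to X$ whose derivatives are bounded uniformly in $\alpha$. Hence, for small $\alpha$, (12) defines $Y\in X^1$ as a smooth function of $w\in X$. We must maximize
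$$J(w)=\frac{\|Y\|^2}{\|w\|^2}=\frac{\|Hw\|^2}{\|w\|^2}+\eta K_\alpha(w)\quad\text{subject to}\quad\|w\|\|w'\|\le1 .$$
Here $K_\alpha\to K_0=-2\langle Hw,Hf_0(Hw)\rangle/\|w\|^2$ in $C^2$ on a ball around $\cos\theta$ in $X$.

Second, we prove existence. For small $B$, the function $\Phi$ is increasing and asymptotic to a positive multiple of $B^{p-1}$. Thus (8) gives $d\to0$ and $B/(h\alpha)\to1$, uniformly over competitive inputs. After a time shift, such an input has $w=b(\cos\theta+z)$, with $\hat z_1=0$ and $b\to1$. The constraint reads
$$b\le\beta(z):=\big[(1+\|z\|^2)(1+\|z'\|^2)\big]^{-1/4},$$
so $\|z'\|\to0$. For any fixed small $\tau$, we may therefore restrict to admissible $w$ with $|b-1|\le\tau$ and $\|z'\|\le\tau$. This set is compact in $X$ and independent of $\alpha$, so a maximizer exists.

Third, we prove uniqueness. The ratio $\|Hw\|^2/\|w\|^2$ does not depend on $b$, and $K_0(b\cos\theta)$ is a positive multiple of $b^{p-1}$. Hence $\partial_bJ\ge c\eta$ on the set above, and a maximizer has $b=\beta(z)$.

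Let $F(z)=J(\beta(z)(\cos\theta+z))$. At $z=0$, the second derivative of $\|Hw\|^2/\|w\|^2$ in a direction $\zeta$ with $\hat\zeta_1=0$ is at most $-2h^2(1-q^2)\|\zeta\|^2$. The first derivative of $\beta$ vanishes there, and its second derivative is $-\frac12(\|\zeta\|^2+\|\zeta'\|^2)$. For $\|z'\|\le\tau$, the chain rule gives
$$F''(z)[\zeta,\zeta]\le-c\|\zeta\|^2+\eta\big(C\|\zeta\|^2+C\tau^2\|\zeta'\|^2-c\|\zeta'\|^2\big).$$
Choosing first $\tau$ and then $\alpha$ small makes $F$ strictly concave on this ball. The maximizer is therefore unique. Its continuity in $\alpha$ follows from uniqueness, compactness, and the joint continuity of $J$.

Finally, we prove regularity. Let $P$ be the gradient of $\frac12\|Y\|^2$ with respect to $w\in X$. By (12), it solves $P=H^*(Y-\eta f_\alpha'(Y)P)$. Thus
$$P=H^*Hw+\eta S,\qquad S=-H^*\big(Hf_\alpha(Y)+f_\alpha'(Y)P\big).$$
The Lagrange condition in $X^1$ provides $\mu\ge0$ such that
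$$\big[J-|H(jk\omega)|^2+\mu(\|w'\|^2+k^2\|w\|^2)\big]\hat w_k=\eta\hat S_k .$$
Since $J\ge h^2$ at the maximizer, we get $|\hat w_k|\le C\eta|\hat S_k|$ for $k\ge3$. Both $H$ and $H^*$ gain one derivative. Hence, if $w$ is bounded in $X^n$, the equations above bound $Y$, $P$ and $S$ in $X^{n+1}$, so that $z=O(\eta)$ in $X^{n+1}$. Induction from $n=1$ completes the proof. ∎

### C. Main Result for Smooth Nonlinearities

**Definition 2.** A system with $\psi$ of finite order is *responsive* if $\kappa\,\mathrm{Re}\,H(j\omega)<0$ at some visible $\omega$. Two diagrams *agree at low energy* if, for each $\omega$ outside a countable set, they coincide for all sufficiently small $\alpha$.

**Theorem 1.** *Let $(H_1,\psi_1)$ and $(H_2,\psi_2)$ satisfy Condition 1. Let $\psi_1,\psi_2$ be $C^\infty$ near zero, with $\psi_1$ of finite order.*

1) *Suppose that $(H_1,\psi_1)$ is responsive. The diagrams agree at low energy if and only if, with a common sign, $H_2=\pm H_1$ and $\psi_2=\pm\psi_1$ near zero. In that case, if $\psi_1,\psi_2$ are real analytic on $\mathbb R$, the closed-loop operators are equal up to sign.*

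2) *Suppose that $(H_1,\psi_1)$ is not responsive. Then its diagram agrees at low energy with that of the LTI system $(H_1,0)$.*

*Proof.* We use the following fact. If a stable, strictly proper, real rational $Q$ has $\mathrm{Re}\,Q(j\omega)=0$ at infinitely many $\omega$, then $Q=0$. Indeed, $Q(s)=-Q(-s)$, so $Q$ has no poles.

For part 2), the fact shows that all but countably many $\omega$ have a dominant harmonic $k$ with $\mathrm{Re}\,H_1(jk\omega)\ne0$. Since $k\omega$ is visible, $\kappa_1\mathrm{Re}\,H_1(jk\omega)>0$, and Proposition 2 applies.

In part 1), sufficiency follows from Lemma 1. Suppose now that the diagrams agree at low energy.

*Step 1: the linear part.* By (5), $|H_1|=|H_2|$, so the systems have the same visible frequencies. There are infinitely many visible $\omega$ at which $\kappa_1\mathrm{Re}\,H_1<0$, $\mathrm{Re}\,H_2\ne0$, and the diagrams coincide for small $\alpha$. At each of them, $\gamma-h$ has exact order $\alpha^{p-1}$, where $p$ is the order of $\psi_1$.

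If $\psi_2$ vanished to higher order, (6) would give $\gamma-h=O(\alpha^{p+1})$. If it had order $p_2<p$, then by Proposition 2, $\gamma-h$ would be zero or of exact order $\alpha^{p_2-1}$. Hence $\psi_2$ has order $p$, and Proposition 2 gives $\kappa_2\mathrm{Re}\,H_2=\kappa_1\mathrm{Re}\,H_1$ at these frequencies.

By the fact above, $\kappa_2H_2=\kappa_1H_1$. Comparing magnitudes gives $\kappa_2=\pm\kappa_1$. After a change of sign, we may assume $H_1=H_2=H$ and $\kappa_1=\kappa_2$.

*Step 2: comparison along a worst-case input.* Fix one of these frequencies and put $\delta=\psi_2-\psi_1$. Let $u_\alpha$ be the maximizer for the first system. Let $y$ and $\tilde y$ be the responses of the first and second system to it. Equality of the diagrams implies $\|\tilde y\|\le\|y\|$.

With $m=\int_0^1\psi_2'(y+t(\tilde y-y))\,dt$, subtracting the two equations (2) gives $(I+Hm)(\tilde y-y)=-H\delta(y)$. Therefore
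$$0\le\|y\|^2-\|\tilde y\|^2=\langle\delta(y),\xi\rangle,\qquad \xi=(I+H^*m)^{-1}H^*(y+\tilde y). \tag{13}$$
Let $A=\|y\|_\infty$, and shift time so that $y(0)=A$. By Lemma 3 and (12), the following limits hold with all derivatives as $\alpha\to0$:
$$\frac yA\to\cos\theta,\qquad\frac{\tilde y}A\to\cos\theta,\qquad m\to0,$$
$$\frac{\xi}{2A}\to\mathrm{Re}\,H(j\omega)\cos\theta+\mathrm{Im}\,H(j\omega)\sin\theta .$$

*Step 3: reduction to Lemma 2.* The function $1-(y/A)^2$ and its derivative vanish at $0$ and $\pi$. Dividing by $\sin^2\theta$ and using Taylor's formula, we can write it as $\varsigma^2\sin^2\theta$, where $\varsigma$ is $\pi$-periodic and tends to one with all derivatives. The equation
$$e^{j\vartheta}=y/A+j\varsigma\sin\theta$$
then defines a change of variable $\vartheta(\theta)$. It commutes with translation by $\pi$, tends to the identity with all derivatives, and gives $y=A\cos\vartheta$ exactly. Consequently,
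$$\frac{\xi}{2A}\frac{d\theta}{d\vartheta}=\mathrm{Re}\,H(j\omega)\big(\cos\vartheta+e(\vartheta)\big)+\mathrm{Im}\,H(j\omega)\sin\vartheta,$$
where $e\to0$ in $C^2$. In particular, $|\hat e_k|\le1/(2k^2)$ for all $k$ when $\alpha$ is small.

Since $\delta(A\cos\vartheta)$ is even in $\vartheta$, the sine terms do not contribute to (13). With $g_k$ the harmonics of $\delta$, we obtain
$$\operatorname{sign}(\mathrm{Re}\,H(j\omega))\,g_1(A)\ge-\sum_k\frac{|g_k(A)|}{2k^2}. \tag{14}$$
The amplitude $A$ is positive, continuous in $\alpha$, and tends to zero. Thus (14) holds for *every* sufficiently small $A>0$. Exchanging the two systems gives (14) for $-\delta$, again for every sufficiently small $A$. Together these give (9), so $\delta=0$ near zero by Lemma 2. If $\delta$ is analytic, it vanishes everywhere. ∎

**Corollary 1.** *Let $\psi_1,\psi_2$ have finite order, and let $|H_1(j\omega)|$ be decreasing for $\omega>0$.*

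1) *The first system is responsive unless $\kappa_1H_1$ is positive real. In particular, it is responsive if $H_1$ has relative degree at least two or a zero in the open right half-plane.*

2) *If the diagrams agree at low energy, then $H_2=\pm H_1$, whether or not the systems are responsive.*

*Proof.* Every frequency is visible. A nonresponsive system therefore has $\kappa\,\mathrm{Re}\,H\ge0$ on the imaginary axis, and $\kappa\,\mathrm{Re}\,H>0$ in the open right half-plane by the maximum principle. This excludes zeros there and, by the behavior at infinity, relative degree two or more.

For part 2), apply Theorem 1 if either system is responsive. Otherwise, neither $H_i$ has a zero in the open right half-plane, and $H_1(s)H_1(-s)=H_2(s)H_2(-s)$ forces $H_2=\pm H_1$. ∎

Under the assumptions of the corollary, the phase of $H$ is thus determined modulo $\pi$ in every case. Either the dependence on energy reveals it, or $H$ is minimum phase and Bode's relation applies.

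## V. Recovery at High Frequency

Dead zones and saturations have $\psi=0$ near the origin, so Theorem 1 does not apply to them. We now fix the output amplitude and let $\omega\to\infty$ instead.

Call $\psi$ *hardening* if $n(x)=\psi(x)/x$ is nondecreasing for $x>0$, and *softening* if $-\psi$ is hardening. A dead zone $\phi$ gives a hardening $\psi$, and a saturation gives a softening one.

### A. High-Frequency Behavior of the Diagram

Let $\psi\neq0$ be hardening, and let $[0,A_0]$ be its zero set in $[0,\infty)$. Then
$$N(A)=\frac1\pi\int_0^{2\pi}n(A|\cos\theta|)\cos^2\theta\,d\theta$$
vanishes for $A\le A_0$ and is strictly increasing for $A\ge A_0$. Indeed, if $N(tA)=N(A)$ with $0<t<1$, then $n(tx)=n(x)$ for all $0<x\le A$. Iterating gives $n(A)=n(0^+)=0$.

Let $r$ be the relative degree of $H$. As $\omega\to\infty$, we have $h=|H(j\omega)|\to0$ and $q\to3^{-r}$, and we may take $\epsilon=h\,\mathrm{Lip}(\psi)$. Note that $\mathrm{Re}\,H(j\omega)=h^2\,\mathrm{Re}\,Z(j\omega)$.

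**Lemma 4.** *Let $\psi\ne0$ be hardening and $\mathrm{Re}\,Z(j\omega)\to-\infty$. Fix $A>A_0$ and put $\alpha=A/h$. For large $\omega$, the supremum (3) is attained, and its maximizers satisfy*
$$B\to A,\qquad\|v_\perp\|+\|y-v\|=O(h). \tag{15}$$
*If $r$ is odd, then*
$$\gamma(\omega,A/h)^{-2}=h^{-2}+2\,\mathrm{Re}\,Z(j\omega)\,N(A)+E(A)+o(1). \tag{16}$$
*Here $E(A)=A^{-2}\sum_ke_kg_k(A)^2$, where $g_k$ are the harmonics of $\psi$, and*
$$e_1=1,\qquad e_k=1-\frac{(k^r-k)^2}{k^{2r}-1}\in(0,1]\quad(k\ge3).$$

*Proof.* For competitive inputs, $0\le\Phi(B)\le\Phi(A)$. Hence (8) gives $d=O(h)$ and $N(A)-N(B)=O(1/|\mathrm{Re}\,Z|)$. Strict monotonicity gives $B\to A$, and then Lemma 1 gives (15). For fixed large $\omega$, competitive inputs have $\|u\|$ bounded below, and thus $\|u'\|$ bounded above. Compactness yields a maximizer.

Let $r$ be odd, and use (10) with $\rho+j\sigma=Z(j\omega)$. The term $k=1$ in the sum vanishes. We have $\rho h\to0$ and $Z(jk\omega)/Z(j\omega)=k^r(1+o(1))$ uniformly in $k$. Hence $|W_k|^2/D_k\to1-e_k$ uniformly in $k\ge3$.

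Each remaining term of the sum is at least $-|W_k|^2|\hat\psi_k|^2/D_k$. For a maximizer, (15) gives $y\to A\cos\theta$ after a time shift, and
$$\langle y,\psi(y)\rangle/\|y\|^2=N(B)+O(h)\le N(A)+O(h).$$
Divide (10) by $\|y\|^2$. Since $\rho<0$ and $\rho h\to0$, we obtain "$\ge$" in (16).

For the reverse inequality, fix $M$ and choose
$$\hat y_1=A-Ch,\qquad\hat y_k=-\overline{W_k}\,g_k(A)/D_k=O(h)\quad(3\le k\le M),$$
with all other coefficients zero. The input $u=Zy+\psi(y)$ satisfies $\|u\|\le\|u'\|\le\hat y_1/h+O(1)$, with a remainder bounded independently of $C$. It is therefore admissible for a large fixed $C$. Substituting in (10), and letting first $\omega\to\infty$ and then $M\to\infty$, gives "$\le$". ∎

### B. Main Result for Nonsmooth Nonlinearities

**Theorem 2.** *Let $(H_1,\psi_1)$ and $(H_2,\psi_2)$ satisfy Condition 1, with each $\psi_i$ hardening or softening and $\psi_1\ne0$. Suppose that, as $\omega\to\infty$,*
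$$|\mathrm{Im}\,Z_1(j\omega)|\to\infty,\qquad\mathrm{Re}\,Z_1(j\omega)\to\begin{cases}-\infty&\text{if }\psi_1\text{ is hardening},\\+\infty&\text{if }\psi_1\text{ is softening}.\end{cases} \tag{17}$$
*If the diagrams coincide for all sufficiently large $\omega$ and all $\alpha$, then $(H_2,\psi_2)=\pm(H_1,\psi_1)$.*

*Proof.* After changes of sign, both $\psi_i$ are hardening. By (5), the systems have the same $h$ and $r$.

*Step 1: the shape of the nonlinearity.* Applying (6) to both systems with $\alpha=A/h$ gives
$$\max\{-\mathrm{Re}\,Z_2,0\}\,N_2(A)=-\mathrm{Re}\,Z_1\,N_1(A)+O(1).$$
Taking one $A$ with $N_1(A)>0$ shows that $\mathrm{Re}\,Z_2\to-\infty$, and that $\mathrm{Re}\,Z_1/\mathrm{Re}\,Z_2$ has a limit $\lambda\in(0,\infty)$. Then $N_2(A)=\lambda N_1(A)$ for every $A$. Lemma 2 gives $\psi_2=\lambda\psi_1$.

*Step 2: its scale.* If $r$ is even, then $h|\mathrm{Re}\,Z_i|\to1$, so $\lambda=1$. If $r$ is odd, then $E_2=\lambda^2E_1$, and (16) gives
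$$2(\mathrm{Re}\,Z_1-\lambda\,\mathrm{Re}\,Z_2)\to(\lambda^2-1)\frac{E_1(A)}{N_1(A)}\qquad(A>A_0).$$
The right side is therefore independent of $A$. On the other hand,
$$0<E_1(A)\le A^{-2}\|\psi_1(A\cos\theta)\|^2\le n_1(A)N_1(A),$$
and $n_1(A)\to0$ as $A\downarrow A_0$. Thus $E_1/N_1$ is not constant, which forces $\lambda=1$. Write $\psi=\psi_1=\psi_2$.

*Step 3: the phase.* Fix $A>A_0$ and put $\alpha=A/h$. Let $\tilde H(s)$ be either $H_1(s)$ or $H_1(-s)$. Time reversal of periodic signals shows that both choices give the same value in (3), with maximizers satisfying (15).

Suppose that $H_2\ne H_1$. By stability, $\Delta=H_2-\tilde H$ is then nonzero for both choices. For large $\omega$, its norm on $X$ is $|\Delta(j\omega)|>0$.

Since $|H_2|=|\tilde H|$, the two inputs $H_2^{-1}v$ and $\tilde H^{-1}v$ have the same norm and harmonic energy. Their responses $y=v-H_2\psi(y)$ and $\tilde y=v-\tilde H\psi(\tilde y)$ satisfy
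$$y-\tilde y=-\Delta\psi(\tilde y)-H_2\big(\psi(y)-\psi(\tilde y)\big).$$
Let $v$ come from a maximizer of either system. By (15) and Lemma 1, both responses equal $v_\parallel+O(h)$. Hence $y-\tilde y=-\Delta\psi(v_\parallel)+O(h|\Delta(j\omega)|)$, and
$$\|y\|^2-\|\tilde y\|^2=-2B^2N(B)\,\mathrm{Re}\,\Delta(j\omega)+O(h|\Delta(j\omega)|).$$
Since the diagrams coincide, the left side is nonnegative for a maximizer of the system with $H_2$, and nonpositive for a maximizer of the system with $\tilde H$. In both cases $B^2N(B)\to A^2N(A)>0$. Therefore
$$|\mathrm{Re}\,\Delta(j\omega)|\le Ch|\Delta(j\omega)| .$$

At $j\omega$, the numbers $H_2+\tilde H$ and $H_2-\tilde H$ are orthogonal in the complex plane, because $|H_2|=|\tilde H|$. It follows that
$$|\mathrm{Im}(H_2+\tilde H)|=|H_2+\tilde H|\,\frac{|\mathrm{Re}\,\Delta|}{|\Delta|}=O(h^2).$$
The two choices of $\tilde H$ give $\mathrm{Im}\,H_2\pm\mathrm{Im}\,H_1=O(h^2)$. Thus $\mathrm{Im}\,Z_1=-h^{-2}\,\mathrm{Im}\,H_1$ is bounded, contradicting (17). ∎

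Condition (17) can be checked directly on $G$, since $Z=1/G+\phi'(0)$. Suppose that $G$ has relative degree at least two, and that the sum of its poles differs from the sum of its zeros. Then the real and imaginary parts of $Z(j\omega)$ are both unbounded, and (17) holds for exactly one of the two types of nonlinearity.

## VI. Examples

### A. Systems That Are Determined

The phase-locked loop model of [6] has $G=1/(s+2)$ and $\phi(x)=\sin x$. Thus $H=1/(s+3)$ and $\psi(x)=\sin x-x$, so $\kappa=-1/6$, and the system is responsive. By (11), for each $\omega>0$,
$$\gamma_{\omega,U}=\frac1{\sqrt{\omega^2+9}}\Big(1+\frac{3U}{8\pi(\omega^2+9)^2}+O(U^2)\Big).$$
By Theorem 1, the only other analytic system satisfying Condition 1 with this diagram is $(-H,-\psi)$.

Now keep $\psi$ and multiply $H$ by $(z-s)/(z+s)$, with $z>0$. The LTI magnitude is unchanged, but $\mathrm{Re}\,H$ changes sign at $\omega_z=z\sqrt{3/(3+2z)}$. By Proposition 2, the diagram initially rises with $U$ when $\omega<\omega_z$, and is initially constant when $\omega>\omega_z$. The right half-plane zero can be read off from this boundary.

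Theorem 2 applies, for instance, to $G=1/(s+1)^2$ with a dead zone of slope $1/2$, and to $G=(1-s)/(s+1)^3$ with a saturation of slope $1/2$.

### B. Systems That Are Not Determined

Take $H=1/(s+3)$ again, but reverse the sign of the nonlinear term, so that $\psi(x)=x-\sin x$. Since $x\psi(x)\ge0$,
$$\|u\|^2=\omega^2\|y'\|^2+\|3y+\psi(y)\|^2\ge(\omega^2+9)\|y\|^2 .$$
The diagram is therefore that of $H$ at all energies. The next result shows that a right half-plane zero can be hidden as well. In particular, the assumption on $|H_1|$ in Corollary 1 cannot be dropped.

**Proposition 3.** *Fix a sufficiently small $a>0$. All systems with*
$$H(s)=\frac{s}{as^2+s+a}\cdot\frac{s-z}{s+z},\qquad0\le z\le a,$$
*and with $\psi$ odd and nondecreasing, $\psi'(0)=0$ and $\mathrm{Lip}(\psi)\le1/50$, have the same diagram at every frequency and energy.*

*Proof.* We have $|Z(j\nu)|^2=1+a^2(\nu-1/\nu)^2\ge1$, independently of $z$. Hence Condition 1 and (5) hold, and it suffices to show $\gamma\le h$. Use (10) with $\rho=1$ and $\sigma=a\omega$. Then $W_k=W(jk\omega)$, where
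$$W(s)=\frac as+\frac{2z(1+as+a/s)}{s-z}.$$
Let $0\le\chi\le1$ be a fixed even, smooth function of $\nu$, supported in $[-\frac14,\frac14]$ and equal to one near zero. Split $W=\chi W+(1-\chi)W$.

If $\nu=k\omega\le1/4$, then $|W_k|\le5a/\nu$. Also, some harmonic of $\omega$ lies in $[\frac34,\frac54]$, so $h^{-2}\le1+a^2$ and
$$D_k\ge a^2(\nu^{-2}-3)\ge a^2/(2\nu^2).$$
The terms in (10) containing $D_k$ and $\chi W$ therefore sum to at least $-50\|\psi(y)\|^2\ge-\langle y,\psi(y)\rangle$.

The function $(1-\chi)W-2za$ and its derivative are $O(a)$ in $L_2(\mathbb R)$. Thus $(1-\chi)W$ is the Fourier transform of a measure of total variation $O(a)$, which is at most $1/2$ for small $a$. As in [13], convexity of the even primitive of $\psi$ gives
$$|\langle y(\cdot-t),\psi(y)\rangle|\le\langle y,\psi(y)\rangle\quad\text{for all }t.$$
The terms containing $(1-\chi)W$ hence also sum to at least $-\langle y,\psi(y)\rangle$. The right side of (10) is nonnegative, which proves $\gamma\le h$. ∎

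## VII. Conclusion

The exact amplitude-dependent Bode diagram can determine both the phase and the nonlinearity of a Lur'e system from worst-case gains alone. For smooth nonlinearities of finite order, a sign condition decides whether its low-energy part determines the system near the origin, up to sign, or reduces to the LTI magnitude. For hardening and softening nonlinearities, its high-frequency part determines the system up to sign under (17).

Several questions remain open. We have not characterized the nonresponsive systems that become identifiable at larger energies, and Theorem 2 does not cover relative degree one or the opposite sign in (17). The sensitivity of the reconstruction to errors in the diagram also remains to be studied.
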